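# The number of finite-precision neurons needed for tasks with shared latent structure

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

A population with fewer neurons than latent variables must either ignore some variables or mix them together. We ask whether mixing helps a linear readout solve random hyperplane tasks on Gaussian latents. We prove that, at finite precision, it asymptotically does not. For every latent dimension and spectrum, no code with $n$ neurons improves on the disentangled code of the $n$ leading latents by more than $Cn^{-c}$, where $c,C>0$ are absolute constants. The code may be nonlinear and stochastic, and the readout may be learned by any rule from any amount of data. The precision condition is mild: independent Gaussian neuronal noise of relative size $e^{-n^c}$ suffices. Under this condition, reaching an error $E<1/2$ on $d$ equally variable latents takes $(\cos^2(\pi E)+o(1))d$ neurons. The proof rests on a general structure theorem: under any product distribution, a matrix of rank $r$ and unit mean square splits into $e^{O(r^{1-c})}$ blocks whose entries are, on average, nearly Gaussian. Finally, we show that exact optimality fails if precision is unrestricted. For every $2\le n<d$, a lattice code with a Hebbian readout strictly outperforms all Gaussian codes of the same size.

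## 2 Introduction

A forager may judge a fruit by its color, firmness, size or smell, and the combination that matters changes from one decision to the next. If all of these variables must pass through a small set of neurons, something will be lost. The population can represent the most useful variables cleanly and drop the others, or it can try to fit all of them into the same activity space.

Wakhloo, Slatton and Chung [1] introduced a model in which this choice can be studied. Tasks are random hyperplanes in a latent space, and decisions are made by a Hebbian readout of neural activity. For activity that is jointly Gaussian with the latents, they expressed the error through four geometric statistics and found that the optimal code is disentangled, in agreement with observations in brains and trained networks [2, 3]. Their optimum gives every latent its own direction, so it needs $n\ge d$. When $n<d$, their formula has an irreducible error that training cannot remove. However, a Gaussian code is only a noisy linear map. Work on superposition [4] and grid codes [5] suggests that a nonlinear code might pack more into the same neurons.

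Existing lower bounds do not settle this. For squared loss, the Eckart–Young theorem identifies the best $n$ features. Classification is harder, because the sign of a low-rank matrix can have full rank. Kamath, Montasser and Srebro [6] formalized the least dimension needed for approximate classification and discussed this obstacle. Covering numbers [7] show that a constant fraction of $d$ is needed for isotropic latents, but do not give the fraction. Topological methods give the exact dimension when no errors are allowed [8]. More recent studies treat a distribution-free relaxation of sign rank [9], worst-case instances of triplet embedding [10], and multi-task codes with a limit on information rate [11]. We know of no previous result that gives the asymptotically optimal error of unrestricted nonlinear encoders in the present model.

In this study, we determine that error for codes and readouts of finite precision. It coincides with the irreducible error of the best Gaussian code. To prove this, we show that every code obeys a local form of the Gaussian equivalence that was assumed in [1]. We then construct lattice codes which show that, without a limit on precision, Gaussian codes are never exactly optimal when $2\le n<d$.

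## 3 Results

### 3.1 A lower bound for all finite-precision codes

Let the latent variances be $\omega_1\ge\dots\ge\omega_d>0$, with sum one. Our benchmark assigns one neuron to each of the $n$ leading latents and gives these neurons equal variance. With abundant data, its Hebbian readout has error

$$
E_n=\frac1\pi\,\mathbb E\arccos\sqrt{\frac{\sum_{j\le n}\omega_jT_j^2}{\sum_{j\le d}\omega_jT_j^2}},\qquad T\sim\mathcal N(0,I_d).
\tag{1}
$$

We prove that every code with $n$ neurons and every linear readout has error at least $E_n-Cn^{-c}$, provided that a decision counts as correct only when its margin exceeds $e^{-n^c}$ times the root mean square score (Theorem 1). The constants do not depend on $d$ or on the spectrum, so power-law spectra are included. The bound holds for the ordinary error if the neurons carry exponentially weak Gaussian noise, or if activities and weights are integers with about $n^c$ bits (Corollary 1).

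For isotropic latents and large $n$, the optimal error at finite precision is therefore

$$
\frac1\pi\arccos\sqrt{n/d}+o(1).
$$

An error of 25% needs about $0.5d$ neurons, and an error of 5% needs about $0.976d$.

### 3.2 Every code is locally Gaussian

The theory of [1] treats the score of the readout and the field of the task as jointly Gaussian. For a general code this is false. We show that it becomes approximately true on small groups of stimuli and tasks.

Call a set of stimuli paired with a set of tasks a *rectangle*. Any two normalized score matrices of rank $r$ can be cut into $\exp(Cr^{1-c})$ rectangles on which, on average, their entries are close to jointly Gaussian (Theorem 2). This requires no smoothness, no independence between neurons, and no moments beyond the second.

The exponent $1-c$ is what makes the lower bound sharp. Naming a rectangle reveals far fewer than $n$ bits, so it leaves almost all of the latent variance in place. A Gaussian calculation inside each rectangle then loses nothing to leading order. A covering of the activity space would reveal order $n$ bits and lose a constant factor.

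Earlier Gaussian limits for scores assume a particular generative model [12], a random projection direction [13], or log-concavity [14]. For Boolean matrices of low rank, Lovett [15] found monochromatic rectangles of subexponential density. Theorem 2 is an approximate counterpart for real matrices, with Gaussian blocks in place of constant ones. It is also related in spirit to low-entropy decompositions of measures [16].

### 3.3 Lattice codes outperform Gaussian codes at finite size

For every $2\le n<d$ and every latent spectrum, we construct a code whose Hebbian error, given enough samples, is strictly below that of every Gaussian code with $n$ neurons (Theorem 3). The construction has no limit on precision.

The code rounds $n$ latents toward integer directions, and the readout is rounded in the same way. Many stimulus–task pairs then have a score of exactly zero. These are pairs on which the linear code was close to guessing, and an additional latent can be used to break the tie. Rounding by an angle $\delta$ costs roughly $\delta^2$, while ties occur with probability roughly $\delta^{2-2/n}$. For small $\delta$ the gain is larger than the cost.

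## 4 Discussion

We have shown that the irreducible error in the theory of [1] is not an artifact of Gaussian responses or Hebbian learning. For large populations at finite precision, it is a limit on all codes and all linear readouts. Any substantial benefit of superposition must then come from features absent from the model, such as sparse latents or nonlinear decoding.

Wakhloo et al. also asked whether further constraints could favor grid-like codes in their model. Theorem 3 gives a partial answer: a shortage of neurons makes a lattice code better than every Gaussian code. We do not claim that this code is optimal, and its advantage may be very small.

Two limitations remain. First, our exponents are small and unoptimized, so Theorem 1 gives no numerical bound for populations of recorded size. Second, we have not removed the precision condition. It is open whether noiseless codes with unlimited dynamic range can keep a constant advantage over Eq. (1) as $n\to\infty$.

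## 5 Methods

### 5.1 Model of multi-task learning

Let $\zeta,T$ be independent standard Gaussian vectors in $\mathbb R^d$. The latents are $z=\Omega^{1/2}\zeta$, where without loss of generality $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_d)$ has decreasing positive entries and trace one. Put

$$
G=T\cdot z,\qquad G_k=\sum_{j\le k}T_jz_j,\qquad y=\operatorname{sign}G.
$$

A *code* is any random vector $x\in\mathbb R^n$ jointly distributed with $z$. It is *Gaussian* if $(x,z)$ is a centered Gaussian vector. A *readout* is any random vector $w\in\mathbb R^n$ such that $(w,T)$ is independent of the test pair $(x,z)$. This includes weights learned from independent training data, such as the Hebbian weights $w=p^{-1}\sum_{\mu\le p}y_\mu x_\mu$. It also includes weights chosen with knowledge of $T$.

The score is $S=w\cdot x$, and the error is $\mathbb P(yS\le0)$. Equation (1) equals $\mathbb P(GG_n\le0)$. For the code $x=(\zeta_1,\dots,\zeta_n)$, the Hebbian score converges to a positive multiple of $G_n$ as $p\to\infty$, so its error tends to $E_n$.

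### 5.2 Lower bound

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $n<d$, all $\Omega$, and every code and readout with $\mathbb ES^2\le1$,*

$$
\mathbb P\big(yS\le e^{-n^c}\big)\ge E_n-Cn^{-c}.
$$

**Corollary 1.** *There are absolute constants $c,C>0$ such that $\mathbb P(yS\le0)\ge E_n-Cn^{-c}$ in each of the following cases.*

*(a) The readout is arbitrary and $x=x_0+\sigma\xi$, where $\mathbb E|x_0|^2\le n$, $\sigma\ge e^{-n^c}$, and $\xi\sim\mathcal N(0,I_n)$ is independent of $(x_0,z)$.*

*(b) All entries of $x$ and $w$ are integers of magnitude at most $e^{n^c}$.*

*If $\Omega=I_d/d$ and $E\in(0,1/2)$ is fixed, the least $n$ that achieves error at most $E$ in either class is $(\cos^2(\pi E)+o(1))d$.*

### 5.3 Gaussian rectangles

On a product of two probability spaces, a *rectangle* is a measurable set $R=A\times A'$. A function has *rank at most $r$* if it is a sum of $r$ products of a function on the first space and a function on the second.

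For a square-integrable $\mathbb R^2$-valued function $F$, let $\Delta_R(F)$ be the bounded Lipschitz distance between the law of $F$ given $R$ and the Gaussian law with the same mean and covariance. This is the largest difference in expectation over 1-Lipschitz test functions bounded by one.

**Theorem 2.** *Let $c_0=1/400$. If $F=(F_1,F_2)$ has square-integrable components of rank at most $r$, there is a partition into at most $\exp(Cr^{1-c_0})$ rectangles such that*

$$
\sum_R\mathbb P(R)\,\Delta_R(F)\le Cr^{-c_0}\big(1+\mathbb E|F|^2\big),
$$

*where $C$ is an absolute constant.*

### 5.4 Lattice codes

**Theorem 3.** *Let $2\le n<d$ and fix $\Omega$. Let $E_{\rm G}$ be the infimum of the error over all Gaussian codes with $n$ neurons and all readouts. There is a stochastic code with $n$ neurons whose Hebbian error is strictly less than $E_{\rm G}$ for all sufficiently large $p$.*

# Supplemental Material

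Auxiliary notation is local to each section. We write $\mathbb E_R$ for expectation given $R$ and $\|\cdot\|_F$ for the Euclidean norm of a tensor. In S1 and S2, $C$ is an absolute constant that may change between occurrences.

## S1 Proof of the Gaussian rectangle theorem

We may assume that $r$ is large. Set

$$
\lambda=r^{2/127},\qquad N=\lambda^{64}=r\sqrt\lambda,\qquad B=\lceil\lambda^5\rceil.
$$

We will write each $F_l$ as an inner product of independent vectors. We first make these vectors subgaussian by conditioning, then stabilize their second moments, and finally prove a central limit theorem under these two conditions.

**Lemma 1.** *Let $U$ be a random vector. Up to probability $1/\lambda$, the event $\{|U|^2\le N\}$ is a union of at most $2\lambda e^{N/\lambda}$ disjoint events $A$ with the following property. There is a center $m$ with $|m|\le2\sqrt N$ such that, given $A$, the vector $\bar U=U-m$ satisfies*

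$$
|\bar U|^2\le N,\qquad \mathbb P(e\cdot\bar U\ge t)\le2e^{-t^2/\lambda}\quad\text{for all unit }e\text{ and }t\ge0.
\tag{S1}
$$

*Proof.* Let $A_0$ be the part of $\{|U|^2\le N\}$ not yet covered, and suppose that $\mathbb P(A_0)>1/\lambda$. Choose $m$ and $0\le\varrho\le\sqrt N$ so that

$$
e^{-\varrho^2/\lambda}\,\mathbb P\big(A_0\cap\{|U-m|\le\varrho\}\big)
$$

is at least half of its supremum. Let $A=A_0\cap\{|U-m|\le\varrho\}$. Comparison with the ball of radius $\sqrt N$ at the origin gives $\mathbb P(A)\ge e^{-N/\lambda}/(2\lambda)$. Since $A$ is nonempty, $|m|\le2\sqrt N$.

On $A\cap\{e\cdot(U-m)\ge t\}$ we have $|U-m-te|^2\le\varrho^2-t^2$. Comparison with this smaller ball gives the tail bound. Now remove $A$ and repeat. ∎

We call a vector $U$, with second moment matrix $M=\mathbb EUU^\top$, *regular* if:

- **(R1)** $|U|^2\le N$, and $\mathbb P(e\cdot U\ge t)\le e^{3B-t^2/\lambda}$ for all unit $e$ and $t\ge0$;
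- **(R2)** $\|M\|_F^2\le C\lambda N$;
- **(R3)** $\|\mathbb E[(UU^\top-M)h]\|_F^2\le N/\lambda^3$ for every complex random variable $h$ with $|h|\le1$.

The next lemma uses the energy increment argument of weak regularity [17].

**Lemma 2.** *Suppose that $U$ satisfies (S1). Every partition into at most $2^B$ events has a refinement into at most $4^B$ events such that $U$ is conditionally regular on all of them, apart from events of total probability $C/\lambda$.*

*Proof.* Let $A$ have probability $e^{-\beta}$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M_A=\mathbb E_AUU^\top$. For an orthogonal projection $\Pi$ of rank $k$, a $1/2$-net gives $\mathbb P(|\Pi U|\ge2t)\le2\cdot5^ke^{-t^2/\lambda}$. Hence $\mathbb E_A|\Pi U|^2\le C\lambda(k+\beta)$, and so $\mu_k\le C\lambda(1+\beta/k)$. We sum separately over $k\le\beta$ and $k>\beta$, using $\sum_k\mu_k\le N$ in the second range, and obtain

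$$
\|M_A\|_F^2\le C(\lambda^2\beta^2+\lambda N).
\tag{S2}
$$

In a partition with at most $4^B$ cells, those with $\beta>2B+t$ have total probability at most $e^{-t}$. The energy $\sum_A\mathbb P(A)\|M_A\|_F^2$ of such a partition is therefore at most $C(\lambda^2B^2+\lambda N)\le C\lambda N$.

Define

$$
\iota(A)=\sup_{A_1\subset A}\big\|\mathbb E_A[(UU^\top-M_A)\mathbf 1_{A_1}]\big\|_F.
$$

Splitting $A$ along a subset of conditional probability $q$ raises the energy by $\mathbb P(A)/(q(1-q))$ times the square of the displayed norm. A subset attaining half of the supremum thus raises it by at least $\mathbb P(A)\iota(A)^2$. Split every cell in this way for $B$ rounds. At the start of some round,

$$
\sum_A\mathbb P(A)\iota(A)^2\le C\lambda N/B\le CN/\lambda^4.
$$

Take this partition. The cells with $16\iota(A)^2>N/\lambda^3$ or $\mathbb P(A)<8^{-B}$ have total probability at most $C/\lambda$. On the other cells, (S1) gives (R1) and (S2) gives (R2). Writing the real and imaginary parts of $h$ as integrals over their level sets bounds the norm in (R3) by $4\iota(A)$. ∎

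**Lemma 3.** *Let $U,V$ be independent regular vectors of the same dimension. Let $D$ be a symmetric matrix with operator norm at most $L$, where $L\ge1$. Then $Q=U^\top DV/\sqrt N$ satisfies*

$$
\big|\mathbb Ee^{iQ}-e^{-\mathbb EQ^2/2}\big|\le CL^2/\lambda.
$$

*Proof.* We may assume that $L^2\le\lambda$. Put $v=DV/\sqrt N$, so that $|v|\le L$ and $Q=v\cdot U$. With $\Lambda=C\lambda^6$, condition (R1) gives

$$
\mathbb E|e\cdot U|^j\le(j\Lambda)^{j/2},\qquad
\mathbb Ee^{a\cdot v}\le e^{4B+\kappa|a|^2},\qquad \kappa=\lambda L^2/N,
\tag{S3}
$$

for unit $e$, integers $j\ge1$, and real vectors $a$. Define

$$
K_j(u)=\mathbb E\big[U^{\otimes j}e^{iu\cdot U}\big],\qquad
\rho(u)=K_1(u)-iMu\,K_0(u).
$$

The function $\rho$ would vanish if $U$ were a centered Gaussian. Our main task is to prove

$$
\mathbb E\sup_{|u|\le L}|v\cdot\rho(u)|\le CL^2/\lambda.
\tag{S4}
$$

We use the PAC-Bayesian smoothing with which Aden-Ali [18] proved Latała's estimate for random tensors [19]. Since $\rho$ is not multilinear, we must first write it as a Gaussian average.

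*Deconvolution.* Let $s=\lambda^{-48}$ and $\xi\sim\mathcal N(0,sI)$, and set

$$
\tilde\rho(u)=\mathbb E_U\Big[\big(U-iM(u-isU)\big)e^{iu\cdot U+s|U|^2/2}\Big].
$$

The identities $\mathbb E_\xi e^{i\xi\cdot U}=e^{-s|U|^2/2}$ and $\mathbb E_\xi[\xi e^{i\xi\cdot U}]=isUe^{-s|U|^2/2}$ show that $\mathbb E_\xi\tilde\rho(u+\xi)=\rho(u)$. As $U$ is bounded, $\tilde\rho$ and each of its derivatives grow at most linearly. Parseval's identity for Hermite polynomials therefore gives

$$
\mathbb E_\xi|\tilde\rho(u+\xi)|^2=\sum_{k\ge0}\frac{s^k}{k!}\|\nabla^k\rho(u)\|_F^2.
\tag{S5}
$$

*Derivative bounds.* Let $|u|\le L$. By (S3), $|K_1|\le C\sqrt\Lambda$ and $|Mu|\le2\Lambda L$. The term $k=0$ in (S5) is thus at most $C\Lambda^2L^2\le C\lambda^{13}$. Next,

$$
\nabla\rho=i(K_2-MK_0)+(Mu)\otimes K_1.
$$

By (R3), the term $k=1$ is at most $Cs(N/\lambda^3+\Lambda^3L^2)\le C\lambda^{13}$.

For an independent copy $U'$, we have $\|K_j\|_F^2\le\mathbb E|U\cdot U'|^j\le(j\Lambda N)^{j/2}$. Also $|Mu|\le(\Lambda N)^{1/4}$ and $\|M\|_F\le(\Lambda N)^{1/2}$. For $k\ge2$, it follows that

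$$
\begin{aligned}
\|\nabla^k\rho\|_F&\le\|K_{k+1}\|_F+|Mu|\,\|K_k\|_F+k\|M\|_F\|K_{k-1}\|_F\\
&\le(k+2)\big((k+1)\Lambda N\big)^{(k+1)/4}.
\end{aligned}
$$

Since $s\sqrt{\Lambda N}\le1$, these terms contribute at most $Cs^2(\Lambda N)^{3/2}\le C\lambda^9$. Hence (S5) is at most $C\lambda^{13}$ whenever $|u|\le L$.

*The supremum.* Let $f$ range over the four real vector fields $\pm\operatorname{Re}\tilde\rho$ and $\pm\operatorname{Im}\tilde\rho$. For $\tau>0$, put

$$
Z(v)=\sum_f\mathbb E_\xi\exp\big(\tau v\cdot f(\xi)-\kappa\tau^2|f(\xi)|^2\big).
$$

By (S3), $\mathbb EZ(v)\le4e^{4B}$. The relative entropy of $u+\xi$ with respect to $\xi$ is $|u|^2/(2s)$. The Gibbs variational inequality gives, simultaneously for all $f$ and all $|u|\le L$,

$$
\tau\,v\cdot\mathbb E_\xi f(u+\xi)\le C\kappa\tau^2\lambda^{13}+\frac{L^2}{2s}+\log Z(v).
$$

We take the supremum, average over $v$, and apply Jensen's inequality. Since $\kappa=L^2\lambda^{-63}$, the choice $\tau=\lambda^{49}$ proves (S4).

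*The characteristic function.* Let $\phi(t)=\mathbb Ee^{itQ}=\mathbb EK_0(tv)$ for $0\le t\le1$. Then

$$
\phi'(t)=i\,\mathbb E[v\cdot\rho(tv)]-t\,\mathbb E[(v^\top Mv)K_0(tv)].
$$

The first term is bounded by (S4). In the second, we replace $v^\top Mv$ by its mean $\mathbb EQ^2$. By (R2) for $U$ and (R3) for $V$, with $h=K_0(tv)$, this costs at most

$$
N^{-1}\|DMD\|_F\sqrt{N/\lambda^3}\le CL^2/\lambda.
$$

Thus $|\phi'(t)+t\,\mathbb EQ^2\,\phi(t)|\le CL^2/\lambda$. Multiplying by $e^{t^2\mathbb EQ^2/2}$ and integrating from $0$ to $1$ proves the lemma. ∎

*Proof of Theorem 2.* Split the singular values of $F_l$ evenly between its two factors. This gives $F_l=U_l\cdot V_l/\sqrt N$, where $U=(U_1,U_2)$ is defined on the first space, $V=(V_1,V_2)$ on the second, and

$$
\mathbb E|U|^2=\mathbb E|V|^2\le\sqrt{Nr}\,\big(\|F_1\|_2+\|F_2\|_2\big).
$$

Apply Lemma 1 to $U$ and to $V$. By Markov's inequality, the uncovered pairs have probability at most $C\lambda^{-1/4}(1+\mathbb E|F|^2)$. They form two rectangles.

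On a pair of cells with centers $m,m'$, we have

$$
F_l=Q_l+\frac{U_l\cdot m_l'}{\sqrt N}+\frac{m_l\cdot\bar V_l}{\sqrt N},\qquad Q_l=\frac{\bar U_l\cdot\bar V_l}{\sqrt N}.
$$

Each of the last two terms depends on only one factor and is bounded by $2\sqrt N$. Partition each of the two cells according to the values of these terms, rounded to multiples of $1/\lambda$. This uses at most $C\lambda^2N\le2^B$ pieces on each side. Refine both partitions using Lemma 2. In total we have at most

$$
2+(2\lambda e^{N/\lambda})^2\,16^B\le\exp(Cr^{1-1/127})
$$

rectangles. Among the covered pairs, those in a rectangle with an irregular side have probability at most $C/\lambda$.

Let $R$ have two regular sides. By (S3), $|\mathbb E_RQ|\le C\Lambda/\sqrt N\le1/\lambda$. Therefore $F-\mathbb E_RF=Q+O(1/\lambda)$ pointwise on $R$. Apply Lemma 3 with $D=\operatorname{diag}(t_1I,t_2I)$. Since $\sigma\mapsto e^{-\sigma^2/2}$ is 1-Lipschitz, we get, for all $t\in\mathbb R^2$,

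$$
\Big|\mathbb E_Re^{it\cdot(F-\mathbb E_RF)}-e^{-\operatorname{Var}_R(t\cdot F)/2}\Big|\le C(1+|t|^2)/\lambda.
$$

Convolve both centered laws with $\mathcal N(0,\theta^2I_2)$, where $\theta=\lambda^{-1/6}$. This moves each by at most $C\theta$ in bounded Lipschitz distance. By Fourier inversion, the resulting densities differ pointwise by at most $C\lambda^{-1}\theta^{-4}=C\theta^2$. We integrate this bound over the disc of radius $\theta^{-1/2}$ and use Chebyshev's inequality outside it. The result is

$$
\Delta_R(F)\le C\theta\,(1+\mathbb E_R|F|^2).
$$

On all other rectangles we use $\Delta_R\le2$. Since $\theta=r^{-1/381}$, summing proves the theorem. ∎

## S2 Proof of the lower bound

We may assume that $n$ is large. Set

$$
\epsilon=n^{-c_0/25},\qquad \eta=e^{-1/\epsilon},\qquad k=\lceil\epsilon^4n\rceil,\qquad r=\lceil\epsilon^{-4}n\rceil.
$$

If $d<r$, append independent coordinates $\zeta_j,T_j$ with $\omega_j=0$. We will prove

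$$
\mathbb P(yS>\eta)\le1-E_n+C\sqrt\epsilon,
\tag{S6}
$$

which implies Theorem 1 with $c=c_0/50$.

Below, $\xi$ denotes a fresh standard normal variable, and $\psi_\sigma(g)=\mathbb P(g+\sigma\xi>0)$. The function $\psi_\sigma$ is $1/\sigma$-Lipschitz. We use two elementary facts.

First, $\omega_j\le1/j$. For a set $J$ of indices greater than $k$, let $s_J^2=\sum_{j\in J}\omega_j$. Then $\operatorname{Var}|z_J|^2\le2s_J^2/k$, and hence

$$
\mathbb E\big||z_J|-s_J\big|\le\sqrt{2/k}\le2\epsilon^2.
\tag{S7}
$$

Since $T_J\cdot z_J$ has the law of $|z_J|\xi$, it can be coupled to $s_J\xi$ at mean distance at most $2\epsilon^2$.

Second, convexity gives $|z|^{-1/2}\le\sum_j\omega_j|\zeta_j|^{-1/2}$. It follows that $\mathbb E|G|^{-1/2}\le C$, and so

$$
\mathbb P\big(\operatorname{sign}(G+\epsilon\xi)\ne y\big)\le C\sqrt\epsilon.
\tag{S8}
$$

### Step 1. Very weak latents act as independent noise

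By (S8),

$$
\mathbb P(yS>\eta)\le\sum_\pm\mathbb E\big[\mathbf 1\{\pm S>\eta\}\,\psi_\epsilon(\pm G)\big]+C\sqrt\epsilon.
$$

We treat the plus term, as the other is identical. Fix $T_1,\dots,T_r$ and let $\theta=(T_j)_{j>r}$. For $a\in\mathbb R^n$, put

$$
h_a=\mathbf 1\{a\cdot x>\eta\},\qquad Z_a(\theta)=\mathbb E_{x,z}[h_a\,\psi_\epsilon(G)].
$$

By Cauchy–Schwarz, the gradient of $Z_a-Z_b$ has norm at most $\epsilon^{-1}r^{-1/2}\|h_a-h_b\|_2$. Gaussian concentration shows that the centered process $Z_a-\mathbb E_\theta Z_a$ has subgaussian increments in this metric.

The class $\{h_a\}$ contains zero and has VC dimension at most $n+1$. Its $L^2$ covering numbers at radius $t<1$ are therefore at most $(2/t)^{Cn}$. Dudley's entropy integral gives

$$
\mathbb E_\theta\sup_a\big(Z_a-\mathbb E_\theta Z_a\big)\le\frac{C}{\epsilon\sqrt r}\int_0^1\sqrt{n\log(2/t)}\,dt\le C\epsilon.
$$

The three standard results used here are Theorems 5.2.2, 8.3.18 and 8.1.3 of [20].

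However $w$ depends on $\theta$, we may thus replace $\theta$ inside $G$ by an independent copy at cost $C\epsilon$. The tail of $G$ then becomes $|z_{>r}|\xi$. By (S7),

$$
\mathbb P(yS>\eta)\le\mathbb E\Xi+C\sqrt\epsilon,\qquad
\Xi=\sum_\pm\mathbf 1\{\pm S>\eta\}\,\psi_\sigma(\pm G_r),
\tag{S9}
$$

where $\sigma^2=\epsilon^2+\sum_{j>r}\omega_j$. Note that $0\le\Xi\le1$.

### Step 2. Finding the local scale of the score

Condition on $(\zeta_j,T_j)_{j\le k}$. The stimulus and task variables remain independent, and $G_k$ is now a constant. Outside an event of probability $\epsilon$, the conditional second moment of $S$ is at most $1/\epsilon$. Until the last paragraph of Step 4, we work under one such conditioning. Put

$$
H=G_r-G_k,\qquad v=\mathbb EH^2=\sum_{k<j\le r}\omega_j,\qquad S_\ell=2^\ell\sqrt\epsilon\,S.
$$

A Gaussian approximation says nothing about the sign of $S$ where $S$ is very small. We therefore apply Theorem 2 repeatedly, rescaling each time.

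Declare the whole space *active at level zero*. An active rectangle at level $\ell$ will satisfy $\mathbb E_RS_\ell^2\le1$. Partition it by applying Theorem 2 to $(S_\ell,H)$. A piece $R'$ becomes active at level $\ell+1$ if $\mathbb E_{R'}S_\ell^2\le1/4$. Otherwise it is *terminal*, and we write $\Delta_{R'}=\Delta_{R'}(S_\ell,H)$. Stop at level $\ell_*=\lceil3/\epsilon\rceil$.

On a rectangle that is still active at the end, Chebyshev's inequality gives

$$
\mathbb E_R\Xi\le\frac{4^{-\ell_*}}{\epsilon\eta^2}\le\epsilon.
\tag{S10}
$$

The active rectangles at each level are disjoint, and $\mathbb EH^2\le1$. Summing Theorem 2 over levels gives

$$
\sum_{R\ \mathrm{terminal}}\mathbb P(R)\Delta_R\le C\ell_*n^{-c_0}\le C\epsilon^2.
\tag{S11}
$$

The final partition has at most $\exp(C\ell_*r^{1-c_0})\le\exp(C\epsilon^{20}n)$ rectangles. Call a rectangle *large* if its probability is at least $e^{-\beta}$, where $\beta=\epsilon^{16}n$. The others have total probability at most $\epsilon^4$.

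### Step 3. Large rectangles retain the latent variance

Let $R=A\times A'$ be large. Let $\Gamma$ be the covariance of $(\zeta_j)_{k<j\le r}$ given $A$, and let $\Gamma'$ be that of $(T_j)_{k<j\le r}$ given $A'$. Each conditional law has density at most $e^\beta$ with respect to the standard Gaussian, and thus relative entropy at most $\beta$. Since Gaussians maximize entropy at fixed covariance, the eigenvalues $\gamma_j$ of either matrix satisfy

$$
\frac12\sum_j(\gamma_j-1-\log\gamma_j)\le\beta.
$$

At most $q=\lceil4\epsilon^8n\rceil$ of these eigenvalues can be smaller than $1-\epsilon^4$.

Center a function on $R$ separately in each of its two arguments. This operation is an orthogonal projection in $L^2(R)$. It annihilates constants and does not increase rank. The doubly centered $H$ has the singular values of

$$
\Gamma'^{1/2}\operatorname{diag}(\sqrt{\omega_j})_{k<j\le r}\,\Gamma^{1/2}.
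$$

Raising the small eigenvalues of $\Gamma$ and $\Gamma'$ to $1-\epsilon^4$ changes this matrix by rank at most $2q$. After this change, its $j$th singular value is at least $(1-\epsilon^4)\sqrt{\omega_{k+j}}$. By the Eckart–Young theorem, every square-integrable $F$ of rank at most $m$ satisfies

$$
\operatorname{Var}_R(H-F)\ge(1-\epsilon^4)^2\sum_{k+m+2q<j\le r}\omega_j.
$$

Let $\tau^2=\sum_{n<j\le r}\omega_j$. We apply the last bound with $m=n$ and with $m=0$. Using $\omega_j\le1/j$, $(k+2q)/n\le C\epsilon^4$ and $q/k\le C\epsilon^4$, we obtain

$$
\inf_{t\in\mathbb R}\operatorname{Var}_R(H-tS)\ge\tau_0^2:=(\tau^2-C\epsilon^4)_+,\qquad
\operatorname{Var}_RH\ge v-C\epsilon^4.
\tag{S12}
$$

Write $m_R=\mathbb E_RH$ and $v_R=\operatorname{Var}_RH$. Over the final partition, $\sum_R\mathbb P(R)(m_R^2+v_R)=v$. Together with (S12) and the bound on the small rectangles, this gives

$$
\sum_R\mathbb P(R)\big(m_R^2+|v_R-v|\big)=2\sum_R\mathbb P(R)(v-v_R)_+\le C\epsilon^4.
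\tag{S13}
$$

### Step 4. The Gaussian calculation

Let $R$ be large and terminal, produced at level $\ell$. Let $(S^*,H^*)$ be Gaussian with the mean and covariance of $(S_\ell,H)$ on $R$. Since $\mathbb E(S^*)^2>1/4$, either the standard deviation or the absolute mean of $S^*$ exceeds $1/4$. In both cases $\mathbb P(|S^*|\le\epsilon)\le C\epsilon$.

Put $\chi(s)=\min\{1,(1+s/\epsilon)_+\}$. The function

$$
f(s,h)=\sum_\pm\chi(\pm s)\,\psi_\sigma\big(\pm(G_k+h)\big)
$$

is bounded by two and is $C/\epsilon$-Lipschitz. It satisfies $\Xi\le f(S_\ell,H)$, and it equals $\psi_\sigma(\operatorname{sign}(s)(G_k+h))$ when $|s|>\epsilon$. Consequently,

$$
\mathbb E_R\Xi\le\mathbb E\,\psi_\sigma\big(\operatorname{sign}(S^*)(G_k+H^*)\big)+C\epsilon+C\Delta_R/\epsilon.
$$

By (S12), we can write $H^*=Y+\tau_0\xi$, where $\xi$ is independent of $(S^*,Y)$ and $Y\sim\mathcal N(m_R,v_R-\tau_0^2)$. Averaging over $\xi$ bounds the expectation on the right by $\mathbb E\psi_{\sigma_0}(|G_k+Y|)$, where $\sigma_0^2=\sigma^2+\tau_0^2$.

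Let

$$
\sigma_1^2=\sigma^2+\tau^2=\epsilon^2+\sum_{j>n}\omega_j,\qquad s_0^2=v-\tau^2=\sum_{k<j\le n}\omega_j.
$$

We have $\sigma_1/\sigma_0=1+O(\epsilon^2)$, so $\|\psi_{\sigma_0}-\psi_{\sigma_1}\|_\infty\le C\epsilon^2$. We can also couple $Y$ to $s_0\xi$ at mean distance at most $|m_R|+|v_R-v|^{1/2}+C\epsilon^2$. Thus

$$
\mathbb E_R\Xi\le\mathbb E_\xi\psi_{\sigma_1}(|G_k+s_0\xi|)+C\epsilon+\frac C\epsilon\Big(\Delta_R+|m_R|+|v_R-v|^{1/2}\Big).
$$

By (S11), (S13) and Cauchy–Schwarz, the last term contributes at most $C\epsilon$ when averaged over rectangles. The small rectangles and those covered by (S10) contribute at most $C\epsilon$ more.

Finally, we average over the conditioning of Step 2 and use (S7) twice:

$$
\mathbb E\Xi\le\mathbb E\psi_{\sigma_1}(|G_n|)+C\epsilon
\le\mathbb E\psi_\epsilon\big(\operatorname{sign}(G_n)\,G\big)+C\epsilon.
$$

By (S8), the right side is at most $1-E_n+C\sqrt\epsilon$. Together with (S9), this proves (S6) and Theorem 1. ∎

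### Proof of Corollary 1

Let $c$ be half of the exponent in Theorem 1, and let $\eta=e^{-n^{2c}}$.

In case (a), rescale $x$ if necessary so that $\sigma\le1$. Replacing a zero readout by any nonzero vector cannot increase the error, so we may normalize $|w|=(2n)^{-1/2}$. Then $\mathbb ES^2\le1$. Conditioning on $(w,x_0)$ gives $\mathbb P(|S|\le\eta)\le\eta\sqrt{2n}/\sigma\le Cn^{-c}$, and Theorem 1 applies.

In case (b), divide $w$ by $ne^{2n^c}$. Then $|S|\le1$, and for large $n$ every nonzero score exceeds $\eta$ in magnitude. Theorem 1 applies again.

For isotropic latents, $E_n\to\pi^{-1}\arccos\sqrt\alpha$ when $n/d\to\alpha$. Both classes are preserved by adding neurons with zero weight, so the lower bound also covers all smaller populations. For the upper bound, take $x=(\zeta_j)_{j\le n}$ and $w=(T_j)_{j\le n}$. Adding noise of size $e^{-n^c}$ changes the error by $o(1)$. So does multiplying both vectors by $e^{n^c/2}$ and rounding to the nearest permitted integers. ∎

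## S3 Construction of lattice codes

In this section, constants may depend on $n$, $d$ and $\Omega$. We first need separated sets of directions with many orthogonal pairs. Integer vectors are a classical source of point–hyperplane incidences [21], and we give a version with the separation that we need.

**Lemma 4.** *For $n\ge2$ and arbitrarily small $\delta>0$, there are $3\delta$-separated sets $\mathcal X,\mathcal W$ of unit vectors in $\mathbb R^n$, with $X_1>0$ for all $X\in\mathcal X$, whose number $I$ of orthogonal pairs satisfies*

$$
I\,\delta^{2n-2}\ge c\,\delta^{2-2/n}/\log^2(1/\delta).
$$

*Proof.* For $n=2$, take order $1/\delta$ equally spaced points on an arc, together with their rotations by a right angle.

Let $n\ge3$, let $m$ be a large integer, and put $\delta=m^{-n/(n-1)}$. There are $J\asymp m/\log m$ primes in $(m,2m]$. Let $\mathcal X_0$ consist of the integer vectors for which $X_1$ is such a prime, $|X_2|\le4nm$, and $1\le X_j\le m$ for $j\ge3$. Obtain $\mathcal W_0$ by exchanging the first two coordinates.

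Choose distinct primes $X_1,W_2$ and any permitted $X_j,W_j$ for $j\ge3$. Some $X_2\in[1,X_1]$ makes $\sum_{j\ge2}X_jW_j$ divisible by $X_1$, and this determines a permitted $W_1$ with $X\cdot W=0$. There are thus at least $J(J-1)m^{2n-4}$ orthogonal pairs.

Each vector lies in at most $Jm^{n-3}$ orthogonal pairs. Indeed, given $X$ and $W_2,W_4,\dots,W_n$, reduction modulo $X_1$ determines $W_3$, and then $W_1$ is determined. The argument for $W$ is symmetric.

Suppose that distinct $X,X'\in\mathcal X_0$ have directions within $3\delta$. Then, for all $j$,

$$
|X_1X_j'-X_1'X_j|\le h:=Cm^{(n-2)/(n-1)}.
$$

Since $h<m$, the primes $X_1,X_1'$ must differ. For fixed distinct primes, each value of $X_1X_j'-X_1'X_j$ comes from at most $C$ pairs $(X_j,X_j')$. Hence at most $CJ^2h^{n-1}\le CJ^2m^{n-2}$ vectors have such a close neighbor.

Delete these vectors, and do the same in $\mathcal W_0$. This removes at most $CJ^3m^{2n-5}=o(J^2m^{2n-4})$ orthogonal pairs. After normalizing the remaining vectors, we have $I\delta^{2n-2}\ge c(m\log m)^{-2}$, as required. ∎

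*Proof of Theorem 3.* A Gaussian code has the form $A\zeta$ plus independent noise. Its decisions are therefore randomized functions of $T$ and $\Pi\zeta$, for some orthogonal projection $\Pi$ of rank $n$. The Bayes decision from these data is $\operatorname{sign}(\Omega^{1/2}T\cdot\Pi\zeta)$. Its error is continuous in $\Pi$, so some $\Pi$ attains $E_{\rm G}$. In coordinates adapted to this projection,

$$
G=a\cdot u+b\cdot v.
$$

Here $(u,v)$ is standard Gaussian in $\mathbb R^n\times\mathbb R^{d-n}$, and $(a,b)$ is an independent nondegenerate Gaussian vector, linear in $T$. The decision $\operatorname{sign}(a\cdot u)$ has error $E_{\rm G}$.

*Rounding and breaking ties.* Write $\hat u=u/|u|$ and $\hat a=a/|a|$. Let $u^\circ$ be the point of $\mathcal X$ within $\delta$ of $\hat u$ if there is one, and let $u^\circ=\hat u$ otherwise. Define $a^\circ$ from $\hat a$ and $\mathcal W$ in the same way. With independent $\xi\sim\mathcal N(0,I_n)$, set

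$$
x=u^\circ+\kappa\,\mathbf 1\{v_1<0\}\,\xi,\qquad w=a^\circ+\kappa^2\operatorname{sign}(b_1)\,e_1.
$$

Let $\mathcal T=\{a^\circ\cdot u^\circ=0\}$. Almost surely on $\mathcal T$, both vectors have been rounded, so $u_1^\circ>0$. As $\kappa\to0$, the decision converges almost surely to

$$
\hat y=\begin{cases}
\operatorname{sign}(a^\circ\cdot u^\circ)&\text{outside }\mathcal T,\\
\operatorname{sign}(b_1)&\text{on }\mathcal T\cap\{v_1>0\},\\
\operatorname{sign}(a^\circ\cdot\xi)&\text{on }\mathcal T\cap\{v_1<0\}.
\end{cases}
$$

It agrees with $\operatorname{sign}(a\cdot u)$ outside the band $\mathcal B=\{|\hat a\cdot\hat u|\le2\delta\}$, which contains $\mathcal T$.

On $\mathcal B$, the label can differ from $y_0=\operatorname{sign}(b\cdot v)$ only if $|b\cdot v|\le2\delta|a||u|$. The direction $\hat u$ is uniform and independent of $(|u|,v,a,b)$, so the band has conditional probability at most $C\delta$. The ratio $|a||u|/|b\cdot v|$ has a finite moment of order $1-1/n$. Markov's inequality gives

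$$
\mathbb P(\mathcal B,\ y\ne y_0)\le C\delta^{2-1/n}.
$$

Given $(u,a,b)$, a decision that ignores $v$ is uncorrelated with $y_0$. The third case in the definition of $\hat y$ is a fair coin. Therefore

$$
\begin{aligned}
\mathbb E[y\hat y]-\mathbb E[y\operatorname{sign}(a\cdot u)]
&=\mathbb E\big[\mathbf 1_{\mathcal T}\mathbf 1\{v_1>0\}\operatorname{sign}(b_1)\,y_0\big]+O(\delta^{2-1/n})\\
&=\frac1\pi\,\mathbb E\Big[\mathbf 1_{\mathcal T}\arcsin\frac{|b_1|}{|b|}\Big]+O(\delta^{2-1/n}).
\end{aligned}
$$

The Gaussian density of $(u,a,b)$ is bounded below on compact sets. Each orthogonal pair thus contributes at least $c\delta^{2n-2}$ to the last expectation, and different pairs correspond to disjoint events. By Lemma 4, the difference is positive for small $\delta$. Fix such a $\delta$, and then a sufficiently small $\kappa>0$. The pair $(x,w)$ has error strictly below $E_{\rm G}$.

*Making the readout Hebbian.* The vector $w=w(T)$ is bounded and depends only on $T/|T|$. The error of $-w(T)$ on task $-T$ equals that of $w(T)$ on task $T$. By keeping the better choice in each antipodal pair, we may assume that $w$ is odd.

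The hemispherical transform is injective on odd functions [22]. That is, if $h\in L^2(S^{d-1})$ is odd and $\int h(T)\operatorname{sign}(T\cdot z)\,dT=0$ for almost every $z$, then $h=0$. By duality, the functions $T\mapsto\mathbb E_z[y\,g(z)]$ with bounded $g$ are dense among odd functions in $L^2(S^{d-1})$.

The error $\mathbb P(y\,w\cdot x\le0)$ is upper semicontinuous under convergence of $w$ in probability. We can therefore choose a bounded $g:\mathbb R^d\to\mathbb R^n$ such that the readout $w_g(T)=\mathbb E_z[y\,g(z)]$ still has error below $E_{\rm G}$ on $x$.

Define a new code by an independent random choice on each trial:

$$
x'=\begin{cases}\alpha x&\text{with probability }1-\alpha,\\ g(z)/\alpha&\text{with probability }\alpha.\end{cases}
$$

By the law of large numbers, its Hebbian weights $w_p$ converge almost surely to $w_g+\alpha(1-\alpha)\mathbb E[yx\mid T]$. Its error is at most $\alpha+\mathbb P(y\,w_p\cdot x\le0)$. By upper semicontinuity, for sufficiently small fixed $\alpha$ the limit superior of this quantity as $p\to\infty$ is less than $E_{\rm G}$. ∎
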